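# Symbolic Output Feedback through a Rounding Sensor: A Dichotomy for Stable Rational SISO Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the design of a symbolic output feedback controller can be automated. The plant is a stable single-input single-output linear system with rational coefficients and zero initial state. Its input and its additive input disturbance range over finite sets of rationals, and a noiseless sensor rounds its output to an integer. The desired behavior is a finite safety automaton that state feedback can enforce. If the nonzero poles are simple and satisfy a common equation $z^m=1/N$ with $N$ an integer, then a finite symbolic observer is exact and the design problem is decidable. For every other plant, there are fixed input and disturbance sets for which the problem is undecidable, and some desired behavior is achieved only by noncomputable controllers. These negative results also hold for the planar plant with data dropouts studied by Mizoguchi and Ushio, provided that its two input levels are replaced by at most ten suitable ones and several controller symbols may share a level.

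## 1 Introduction

Symbolic control replaces a physical plant by a finite system and solves a game on that system [16]. For stable plants, contractive simulation relations keep the abstraction error bounded, and a desired behavior of the finite system yields a state feedback controller [15].

Mizoguchi and Ushio [12] extended this method to a plant whose output is rounded by a sensor. A symbolic observer lists the candidates for the current state, and the controller applies an input that the desired behavior enables at every candidate. The abstractions for control and for observation are chosen independently, which the authors describe as a separation principle. Their theorems relate the resulting controller to the plant, but do not guarantee that an input enabled at every candidate exists. When there is none, is the observer too coarse, or is the sensor inadequate? Can an algorithm tell?

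For finite plants, the subset construction settles this question [13]. For infinite plants, sound designs are given in [9, 10], and the procedure of Majumdar, Ozay and Schmuck [10] finds a controller whenever a suitable finite abstraction exists. Fan and Tarraf study linear systems with finite input alphabets. They give necessary conditions and sufficient conditions for finite bisimulations [7], and for finite-memory prediction of a quantized output from an unknown initial state [8]. These works do not identify the linear plants whose design problem is decidable.

On the other hand, undecidability is known for hybrid automata with two clock rates [1], for timed control under partial observation [4], and for energy games with imperfect information [5]. Those models have guards, resets or unbounded accumulators. The arithmetic of a contraction factor is known to matter for discounted-sum automata [2, 3] and for the invertibility of quantized systems [6].

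In this paper, we answer the question for every stable rational SISO plant with zero initial state, finite rational alphabets and a noiseless rounding sensor. The plant is fixed, its dynamics are linear, and the desired behavior makes no test on a real number. The problem is decidable for all alphabets exactly when the nonzero poles are simple roots of one equation $z^m=1/N$. Thus it is decidable for a single pole at $1/2$. For suitable alphabets, it is undecidable for a single pole at $2/3$, for a double pole at $1/2$, and for the poles $1/2$ and $1/4$ of the example in [12].

The proof turns the observer's candidates into registers. We then compare the rate at which the plant forgets an input with the rate at which the denominators of its impulse response grow. Any gap between these rates gives a timer, and the product formula identifies the plants with no gap. We borrow the idea of a hidden check by the environment from undecidability proofs such as [4, 5], and the idea of storing counters in durations from [1].

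Section 2 states the problem, and Section 3 constructs the exact observer. Section 4 states the main theorems, which are proved in Section 5. Section 6 treats the plant with data dropouts.

## 2 Preliminaries

### 2.1 Plants

**Definition 1.** A *plant* is a system
$$x[k+1]=Ax[k]+B(u[k]+w[k]),\qquad y[k]=\lfloor Cx[k]+\tfrac12\rfloor,\qquad x[0]=0,$$
where $A\in\mathbb Q^{d\times d}$ has spectral radius less than $1$ and $B,C^T\in\mathbb Q^d$. The input $u[k]$ and the disturbance $w[k]$ range over finite nonempty sets $U,W\subset\mathbb Q$.

We call $e[k]=u[k]+w[k]$ the *net input*. Let $h_j=CA^jB$. The *value* of a word $v=v_0\cdots v_k$ of rationals is $\operatorname{val}(v)=\sum_i h_{k-i}v_i$. Then $Cx[k+1]=\operatorname{val}(e[0]\cdots e[k])$.

Let $\Lambda$ be the set of nonzero poles of $C(zI-A)^{-1}B$. It is closed under Galois conjugation, and
$$h_j=\sum_{\lambda\in\Lambda}P_\lambda(j)\lambda^j\qquad(j\ge d),\tag{1}$$
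where $P_\lambda$ is a nonzero polynomial with algebraic coefficients whose degree is one less than the order of the pole.

**Definition 2.** The plant is of *finite type* if every $\lambda\in\Lambda$ is a simple pole and there are integers $m\ge1$ and $N\ge2$ such that $\lambda^m=1/N$ for all $\lambda\in\Lambda$.

### 2.2 Desired Behaviors

**Definition 3.** A *desired behavior* consists of a finite set $Q$, an initial state $q[0]$, a set $U(q)\subseteq U$ of enabled inputs for each $q\in Q$, and an update $q[k+1]=\delta(q[k],u[k],w[k])$. It is *nonblocking* if every $U(q)$ is nonempty.

A *controller* maps each history $y[0]\cdots y[k]$ to an input $u[k]$. It *realizes* the desired behavior if $u[k]\in U(q[k])$ for all $k$ and all disturbance sequences. It is *finite-state* if a finite automaton with outputs computes it.

This is the setting of [12] when the last disturbance is stored in the plant state, as the channel states are there. Take a norm with $\|A\|=\beta<1$, and round successors to a finite $\kappa$-net of a large ball. This gives an abstracted system with a $\kappa$-approximate $(\beta,0)$-contractive alternating simulation relation to the plant. It is a finite automaton driven by $(u,w)$, so Definition 3 covers every finite-state safety requirement on it. Conversely, the product of a nonblocking desired behavior with this abstraction has an alternating simulation relation to the abstraction. It therefore yields a state feedback controller [12, Theorem 1].

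A desired behavior can be *trimmed* by repeatedly deleting the states with no enabled input and disabling the inputs that can lead to them. If the initial state is deleted, the behavior is unrealizable. Otherwise, the result is nonblocking and is realized by the same controllers.

## 3 Observer Design

An *exact abstraction* is a deterministic finite automaton that outputs $y[k]$ after reading $e[0]\cdots e[k-1]$. The following construction uses the usual finiteness of carries in an integer base (compare [2]).

**Theorem 1.** If the plant is of finite type, then for all $U$ and $W$ an exact abstraction can be computed. Realizability is then decidable, and every realizable desired behavior has a finite-state controller.

*Proof.* Put $n=d+m$ and $z_j=CA^jx$. By (1), we have $h_{j+m}=h_j/N$ for $j\ge d$. Since $x[k]$ is a linear combination of the vectors $A^iB$, it follows that $z_n=z_d/N$ on every trajectory.

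Choose an even integer $L>0$ such that $Lh_je\in\mathbb Z$ for all $j<n$ and $e\in U+W$. Put $\zeta_j=\lfloor Lz_j\rfloor$. The identity $\lfloor t/N\rfloor=\lfloor\lfloor t\rfloor/N\rfloor$ gives
$$\zeta_j[k+1]=\zeta_{j+1}[k]+Lh_je[k]\quad(j<n),\qquad \zeta_n=\lfloor\zeta_d/N\rfloor,\qquad y=\lfloor\zeta_0/L+\tfrac12\rfloor .$$
By stability, the integer vector $\zeta$ takes finitely many values. These equations therefore define an exact abstraction.

Given a desired behavior, let the observer list the pairs $(q,\zeta)$ that are consistent with the past inputs and outputs. A controller realizes the behavior if and only if it always chooses an input enabled at every listed pair. This is a safety game of perfect information on the finitely many lists [13]. Such a game is decidable, and memoryless strategies suffice. ∎

## 4 Output Feedback Control System

**Theorem 2.** Suppose that the plant is not of finite type. Then there are finite sets $U,W\subset\mathbb Q$, depending only on $(A,B,C)$, for which the following statements hold among nonblocking desired behaviors.

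1. No decidable set contains all behaviors that have a finite-state controller and excludes all unrealizable behaviors.
2. Realizability is $\Pi^0_1$-complete.
3. Some realizable behavior is realized by no computable controller.

By statement 2, every sound design algorithm misses some realizable behavior, however it refines its abstractions.

**Theorem 3.** For $(A,B,C)$ as in Definition 1, the following conditions are equivalent.

- (a) The plant is of finite type.
- (b) For all $U,W$, there is an exact abstraction.
- (c) For all $U,W$, every realizable desired behavior has a finite-state controller.
- (d) For all $U,W$, realizability is decidable.

Theorem 1 and its proof show that (a) implies (b), and that (b) implies (c) and (d). By Theorem 2, each of (c) and (d) implies (a). It remains to prove Theorem 2.

## 5 Proofs of Main Theorems

Throughout this section, the plant is not of finite type. In particular, $\Lambda\neq\emptyset$.

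We describe desired behaviors on pairs $(u,e)$, with $e$ in a finite set $E$, and put $W=E-U$. Whatever the controller does, the disturbance can then produce every sequence over $E$. A net input outside $E$ leads to a state *free*, in which all inputs are enabled forever.

We may assume that $h_0\ne0$. Indeed, let $\nu$ be the first index with $h_\nu\ne0$. The plant $(A,B,CA^\nu)$ has the same nonzero poles with the same orders, and our plant produces its output with a delay of $\nu$ steps. A desired behavior for that plant becomes one for ours if we leave the first $\nu$ inputs unconstrained and pair $u[k+\nu]$ with $e[k]$. Shifting by $\nu$ steps converts realizing controllers in both directions, and preserves finiteness and computability.

### 5.1 Candidates as Registers

**Definition 4.** A *format* consists of finite move sets $\mathcal A$ and $\mathcal B\subset\mathbb Z$, a finite digit set $D\subset\mathbb Q$ containing $0$, and finitely many registers with rational thresholds $\theta_i$. Each register holds a word over $D$, initially empty. Its *bit* is $1$ if the value of the word is at least $\theta_i$, and $0$ otherwise.

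A *game* in this format is given by a deterministic finite automaton, the *referee*, with absorbing states *win* and *lose*. Each round proceeds as follows.

1. The controller chooses $a\in\mathcal A$.
2. Depending on its state and on $a$, the referee clears some registers and then appends a digit to every register.
3. The environment chooses $b\in\mathcal B$.
4. The referee changes state according to $a$, $b$ and the bits.

Both players see everything. A strategy of the controller is *safe* if *lose* is never reached. It is *decisive* if *win* is always reached within a fixed number of rounds.

**Lemma 1.** For each format there are sets $U,W$ such that, from each game, one can compute a desired behavior with the following properties.

- (a) If there is a safe strategy, the behavior is realizable. If there is a decisive strategy, it has a finite-state controller.
- (b) From any realizing controller one can compute a safe strategy.

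*Proof.* Add two *reference registers* that always receive the digit $0$ and have thresholds $1$ and $0$. Their bits are constantly $0$ and $1$, respectively. Let $U$ be any set of rationals in bijection with the triples $(a,\sigma,\tau)$, where:

- $a\in\mathcal A$ is a move;
- $\sigma$ *announces* a bit for each register, and is correct on the reference registers;
- $\tau\in\{0,1\}$ is a *report*.

Choose a nonzero rational multiple $\phi(z)=\sum\phi_iz^i$ of $\det(I-zA)$ such that the polynomial $\phi(z)\sum h_jz^j=\sum\psi_iz^i$ has even integer coefficients. Note that $\psi_0=\phi_0h_0\ne0$. Let $D'$ consist of the numbers $v$ and $v-\theta_i/h_0$ with $v\in D$. Choose a rational $\epsilon>0$ with $\epsilon\max_{v\in D'}|v|\sum_j|h_j|<1/4$.

The expected net inputs are
$$e[k]=\sum_i\phi_i\,b[k-i]+\frac{\alpha[k]}{2h_0}+\epsilon v[k],\tag{2}$$
where $b[k]\in\mathcal B$, $\alpha[k]\in\{0,1\}$ and $v[k]\in D'$, with $b[k]=0$ for $k<0$. We call $v[k]$ the *hidden digit*, and we call a round with $\alpha[k]=1$ an *audit*.

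Given the previous $d$ values of $b$, the net input determines $\psi_0b[k]+\alpha[k]/2+\epsilon h_0v[k]$. The last term has modulus less than $1/4$, so the desired behavior can decode $(b[k],\alpha[k],v[k])$. Any net input not of the form (2) leads to *free*. Up to and including the first audit, we have
$$y[k+1]=\sum_i\psi_i\,b[k-i]+\alpha[k]\cdot\mathbf 1\{\operatorname{val}(v[0]\cdots v[k])\ge0\}.\tag{3}$$
Thus, before an audit, the outputs reveal the moves $b$ and nothing about the hidden digits.

The desired behavior runs the referee on the moves $a[k]$, $b[k]$ and the *announced* bits. We say that $v[0]\cdots v[k]$ *matches* register $i$ if it equals the content of that register in round $k$, padded on the left with zeros and with its last digit lowered by $\theta_i/h_0$. In that case, the indicator in (3) is the true bit of register $i$.

Matching can be checked with finite memory. For each register, a flag records whether the hidden digits so far equal its padded content. A further flag records whether they are all zero, and it overwrites the flag of a register when that register is cleared.

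Inputs are restricted in only two ways.

- After an audit in round $k$, the input $u[k+1]$ is enabled exactly when its report equals $\sigma_i[k]$ for every matched register $i$. The next state is *free*.
- If the referee reaches *lose* without an audit, no input is enabled.

If the referee reaches *win* without an audit, the behavior moves to *free*.

(a) Let the controller decode $b$ by (3), follow a safe strategy, announce the true bits, and report the parity of the last output. Then *lose* is never reached. After an audit, the parity is the true bit of every matched register, so the input is enabled. If the strategy is decisive, only histories of bounded length matter, and there are finitely many of them.

(b) Let $K$ realize the behavior. Define a strategy by feeding $K$ the outputs (3) with $\alpha=0$ and playing the moves that it returns. We show by induction on $k$ that its announcements are true until *win* is reached.

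Suppose that they are true before round $k$. For each register $i$, consider the run with the given moves $b$, a first audit in round $k$, and hidden digits that match register $i$. In all these runs, $K$ sees the same $y[0]\cdots y[k]$ and so makes the same moves and announcements. Moreover, $y[k+1]$ depends only on the true bit of register $i$. Hence $K$ gives the same report as for the reference register with that bit, and this report must be the bit itself. Since the report also equals $\sigma_i[k]$, the announcement is true.

The referee inside the desired behavior therefore follows the actual game. It never reaches *lose*, because $K$ would then have no enabled input. ∎

### 5.2 Two Rates

For each prime $p$, fix an extension of $|\cdot|_p$ to the algebraic numbers. Define
$$\rho=\max_{\lambda\in\Lambda}|\lambda|,\qquad \rho_p=\max_{\lambda\in\Lambda}|\lambda|_p,\qquad H=\prod_p\max\{1,\rho_p\}.$$
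Almost all factors of $H$ equal $1$.

**Lemma 2.** We have $H\rho\ge1$. If $H\rho=1$, there are integers $m\ge1$ and $N\ge2$ with $\lambda^m=1/N$ for all $\lambda\in\Lambda$.

*Proof.* Let $\lambda\in\Lambda$ have $n$ conjugates, and let $t\in\mathbb Q$ be their product. The product formula gives $1=|t|\prod_p|t|_p\le(\rho H)^n$.

If equality holds, then $|\lambda|=\rho$ and $|\lambda|_p=\max\{1,\rho_p\}$ for all $\lambda\in\Lambda$ and all $p$. A quotient of two elements of $\Lambda$ is then an algebraic integer whose conjugates all have modulus $1$. By Kronecker's theorem, it is a root of unity.

Thus, for some $m$, all the powers $\lambda^m$ coincide. Their common value is Galois invariant, hence rational, and it is positive after doubling $m$. Its $p$-adic absolute values are all at least $1$, so it equals $1/N$ for an integer $N$. Stability gives $N\ge2$. ∎

For $n\ge1$, write $\Gamma_n=h_0\mathbb Z+\dots+h_{n-1}\mathbb Z=\gamma_n\mathbb Z$ with $\gamma_n>0$. This group is the set of values of integer words of length $n$.

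**Lemma 3.** There are a constant $c>1$ and an integer $\Delta\ge1$ with the following properties.

- (a) For $j\ge0$, we have $|h_j|\le c(j+1)^d\rho^j$. For $j\ge d$, we have $\max_{0\le i<d}|h_{j+i}|\ge\rho^j/c$.
- (b) For $n\ge1$, we have $H^{-n}/c\le\gamma_n\le cH^{-n}$.
- (c) For $n\ge d$, every $t\in\Gamma_n$ with $|t|\le2|h_0|$ is the value of a word in $\{-\Delta,\dots,\Delta\}^n$.

*Proof.* (a) The upper bound follows from (1). For the lower bound, take the minimal annihilating polynomial of the right side of (1), remove one factor $z-\lambda$, and apply the result as a polynomial in the shift. This expresses $\lambda^j$, for $j\ge d$, as a fixed linear combination of $h_j,\dots,h_{j+d-1}$. Now choose $\lambda$ with $|\lambda|=\rho$.

(b) We have $1/\gamma_n=\prod_p\max_{j<n}|h_j|_p$. Suppose that $p$ divides neither a denominator in $A,B,C$ nor the numerator of $h_0$. Then its factor is $1$ for every $n$, and $\rho_p\le1$.

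For each of the finitely many other primes, the argument of (a) applies to $|\cdot|_p$. No polynomial factor appears, because $|P_\lambda(j)|_p$ is bounded on the integers. Since $h_0\ne0$, the factor for $p$ lies between two positive constant multiples of $\max\{1,\rho_p\}^n$.

(c) Let $L$ be a positive integer that clears the denominators of the characteristic polynomial of $A$. The Cayley–Hamilton theorem gives $Lh_j\in\Gamma_j$ for $j\ge d$. By downward induction,
$$t=t_0+\sum_{d\le j<n}v_jh_j,\qquad v_j\in\{0,\dots,L-1\},\quad t_0\in\Gamma_d .$$
Since $|t_0|\le2|h_0|+L\sum_j|h_j|$, only finitely many $t_0$ occur, independently of $n$. Fix an integer word of length $d$ for each of them, and let $\Delta$ bound all the digits used. ∎

**Lemma 4.** Suppose that $H\rho>1$, and put $g=\log(1/\rho)/\log(H\rho)>0$. There is a computable function $F:\mathbb N\to\{1,2,\dots\}$ with
$$F(j)=gj+O(\log(j+2))$$
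and a *timer*, built from four registers, with the following property. If the referee *sets* it in round $s$ and *starts* it in round $t\ge s$, then it cannot ring before round
$$s*t:=t+F(t-s).$$
Each player, acting alone, can make it ring in exactly that round by a computable strategy.

*Proof.* Choose a prime $\ell$ that divides neither a denominator in $A,B,C$ nor the numerator of $h_0$. Put $\theta=h_0/\ell$. The integer $h_0/\gamma_n$ is prime to $\ell$, so the distance from $\theta$ to $\Gamma_n$ is at least $\gamma_n/\ell$.

Call a word $v\in\{-\Delta,\dots,\Delta\}^n$, with $n\ge1$, *$j$-separating* if exactly one of $\operatorname{val}(v)$ and $\operatorname{val}(v)+h_{j+n}$ is at least $\theta$. Such a word can exist only if
$$|h_{j+n}|\ge\gamma_n/\ell.\tag{4}$$
Conversely, one exists if $n\ge d$ and $|h_{j+n}|\ge\gamma_n$. To see this, apply Lemma 3(c) to the point of $\Gamma_n$ in $[\theta-\gamma_n,\theta)$ when $h_{j+n}>0$, and to the point in $[\theta,\theta+\gamma_n)$ when $h_{j+n}<0$.

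Let $n^*=\lceil gj\rceil+c'$, where $c'\ge d$ is an integer with $(H\rho)^{c'}\ge c^2$. By Lemma 3, some $n$ with $n^*\le n<n^*+d$ satisfies
$$|h_{j+n}|\ge\rho^{j+n^*}/c\ge cH^{-n^*}\ge\gamma_{n^*}\ge\gamma_n .$$
Hence the least length $n(j)$ of a $j$-separating word is at most $gj+O(1)$. For $n=n(j)$, inequality (4) and Lemma 3 give
$$(H\rho)^n\rho^j(j+n+1)^d\ge1/(\ell c^2).$$
Thus $n(j)\ge gj-O(\log(j+2))$. Put $F(j)=n(j)+1$.

Give each player two registers with threshold $\theta$. In round $s$, both are cleared, and they receive the digits $0$ and $1$, respectively. They then receive zeros through round $t$. From round $t+1$ on, both receive digits from $\{-\Delta,\dots,\Delta\}$ chosen by their owner. The environment names each of its digits one round in advance.

If the owner has written $v$ in rounds $t+1,\dots,t+n$, the two values are $\operatorname{val}(v)$ and $\operatorname{val}(v)+h_{t-s+n}$. The timer rings one round after the two bits of either player first differ in a round later than $t$. This cannot happen before round $t+F(t-s)$, and either player achieves that round by writing a shortest separating word. ∎

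Different timers use separate registers and separate components of the moves, so they do not interfere.

### 5.3 Counters

A *two-counter machine* starts with both counters at zero. In each step, it tests which counters are zero, may make a binary choice, and adds $-1$, $0$ or $1$ to each counter without making it negative. It stops only by accepting or rejecting.

We say that a format *simulates counters* if, from every such machine, one can compute a game with the following properties.

- **(S1)** If some computation never rejects, there is a safe strategy. If some computation accepts, there is a decisive strategy.
- **(S2)** From a safe strategy one can compute a computation that never rejects.

**Lemma 5.** If $H\rho>1$, some format simulates counters.

*Proof.* First assume that every timer rings on time. Put $G=1+g$, and fix an integer $J\ge2$ with $g^2G^{J-2}\ge4$.

A *frame* consists of a round $o$ and three later rounds $t_0,t_1,t_2$. Its lengths are $L_i=t_i-o$. It *encodes* the counter values $(n_1,n_2)$ if $L_i/L_0$ is within a factor $\sqrt G$ of $G^{2n_i-1}$ for $i=1,2$. In that case, $n_i=0$ if and only if $t_i<t_0$.

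In round $t=\max_i t_i$, the referee therefore knows the results of both zero tests. It takes the machine's choice from the controller and obtains the increments $\iota_1,\iota_2$. Put $\iota_0=0$. If the machine accepts or rejects, the referee moves to *win* or *lose*, respectively. Otherwise, it produces the next frame as follows:

- the origin is $o'=o*t$;
- $t_i'$ is obtained from $(t_i*t)*o'$ by applying the map $s\mapsto o'*s$ exactly $J+2\iota_i$ times.

Each operation $*$ uses its own timer, which is set at the first argument and started at the second.

Write $\mathcal E=\log(\max_iL_i+2)$. Lemma 4 gives
$$o'-t_i*t=F(t-o)-F(t-t_i)=gL_i+O(\mathcal E).\tag{5}$$
If this is positive, then $(t_i*t)*o'-o'=g^2L_i+O(\mathcal E)$. Each application of $s\mapsto o'*s$ multiplies the distance from $o'$ by $G$, up to an error $O(\mathcal E)$. Therefore
$$L_i'=g^2G^{J+2\iota_i}L_i+O(\mathcal E).\tag{6}$$
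The implied constants depend only on the plant.

The referee produces frame $0$ by counting, with $L_0=T$ and $L_1=L_2=\lceil T/G\rceil$ for a constant $T$. Put $R=2g^2G^{J+2}$. We claim that, for large $T$, the lengths of frame $j$ lie in $[2^jT/G,\,R^jT]$.

If this holds for frame $j$, the relative errors in (5) and (6) are at most
$$\eta_j=c''\,\frac{\log(R^jT+2)}{2^jT},$$
where $c''$ is independent of $j$ and $T$. The sum $\sum_j\eta_j$ tends to $0$ as $T\to\infty$. For large $T$, every $\eta_j$ is at most $1/2$. Then (5) is positive, and (6) proves the claim for frame $j+1$.

Enlarge $T$ so that the initial rounding and all the factors $1\pm\eta_j$ together change each ratio $L_i/L_0$ by a factor less than $\sqrt G$. By (6), every frame then encodes the correct counter values.

Each step uses a bounded number of timers. They are in use from the origin of frame $j$ to the end of frame $j+1$, which precedes the origin of frame $j+2$. Two alternating sets of timers therefore suffice, and the format does not depend on the machine. The referee may be defined arbitrarily on plays in which a timer is late.

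For (S1), the controller makes every timer ring on time and follows the given computation. The frames then do not depend on the environment, so an accepting computation gives a decisive strategy. For (S2), let the environment make every timer ring on time against the safe strategy. The controller's choices form a computation that never rejects. ∎

**Lemma 6.** If $H\rho=1$, some format simulates counters.

*Proof.* Take $m$ and $N$ from Lemma 2. For each $j_0\in\{0,\dots,m-1\}$, equation (1) gives
$$h_{j_0+mi}=P(i)N^{-i}\qquad(i\ge d),$$
where $P$ is a rational polynomial of degree less than $d$. If $P$ were constant for every $j_0$, then $h_{j+m}=h_j/N$ would hold for all large $j$. All nonzero poles would then be simple, and the plant would be of finite type. Hence we can fix $j_0$ for which $P$ is nonconstant.

Group the rounds into blocks of length $m$. Write nonzero digits only in round $0$ of a block, and read bits only in round $j_0$. From now on, time is counted in blocks. The environment has only one move.

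The shifts $P(i),\dots,P(i-d+1)$ span all rational polynomials of degree at most $\deg P$. Hence there are rational words $\pi_1$ and $\pi_0$ of length $d$ that contribute $(i+1)N^{-i}$ and $N^{-i}$, respectively, to the value $i\ge2d$ blocks after they begin. Fix $n_0\ge d$ such that $N^n>n+2d$ for all $n\ge n_0$.

Let $c$ be a positive integer and let $n\ge n_0$. Clear a register with threshold $0$, write $\pi_1$ from block $s$, and write $-c\pi_0$ from block $s+n$. In block $k\ge s+n+2d$, its value is
$$N^{-(k-s)}\,(k-s+1-cN^n).$$
By watching the bit from block $s+n+2d$ on, the referee obtains an *alarm* at the start of block $s+cN^n$.

A counter is maintained in cycles. In a cycle that begins in block $s$, the controller gives a signal in a block $s+n$ with $n\ge n_0$. Earlier signals and repeated signals are ignored. The cycle represents the value $n-n_0$, and the referee can see whether this value is zero. The cycle has five alarms, with
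$$c\in\{1,\ N,\ N^2,\ N^3,\ N^3+N\}.$$
In the first cycle, the referee gives the signal itself, with $n=n_0$.

The next cycle begins at $s'=s+N^{n+3}$. At that moment, the referee fixes an increment $\iota\in\{-1,0,1\}$. Let $n'$ be the delay of the new signal, and consider two alarms:

- the old alarm with $c=N^3+N$, which rings at $s'+N^{n+1}$;
- the new alarm with $c=N^{1-\iota}$, which rings at $s'+N^{n'+1-\iota}$, or never if there is no signal.

The referee moves to *lose* as soon as one of them rings without the other. Thus the play survives this check if and only if $n'=n+\iota$. The check ends before the following cycle begins at $s'+N^{n'+3}$, so two alternating sets of five registers suffice. The referee updates its zero flag when the check succeeds.

Run two such counters side by side, with $\iota=0$ by default. To execute a step of the machine, the referee takes the choice from the controller, gives each counter its increment at its next cycle, and waits until both checks succeed. Acceptance leads to *win* and rejection to *lose*. The controller can always pass the checks, and every play that passes them follows a computation. This proves (S1) and (S2). ∎

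### 5.4 Proof of Theorem 2

By Lemmas 2, 5 and 6, some format simulates counters. Lemma 1 then gives fixed sets $U,W$ and a computable map from machines to desired behaviors with the following properties.

- The behavior is realizable if and only if some computation never rejects.
- If some computation accepts, the behavior has a finite-state controller.
- Every realizing controller computes a computation that never rejects.

Deterministic two-counter machines simulate Turing machines [11]. Hence the accepting machines and the rejecting machines are recursively inseparable, and the set of machines that never reject is $\Pi^0_1$-complete [14]. This gives statement 1 and the hardness in statement 2.

For membership in $\Pi^0_1$, note that there are finitely many inputs and outputs. By König's lemma, a behavior is realizable if and only if it is realizable up to every finite horizon. Each horizon can be checked in rational arithmetic.

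For statement 3, we use a standard diagonal construction. The machine chooses bits $\xi_0,\xi_1,\dots$. After choosing $\xi_j$, it rejects if, for some $i\le j$, the $i$-th Turing machine on input $i$ halts within $j$ steps with output $\xi_i$. Some computation never rejects, but the bits of such a computation cannot form a computable sequence.

Finally, we make the behaviors nonblocking. Some nonblocking behavior is unrealizable, since otherwise trimming would decide realizability. Fix one. Trim each constructed behavior, and replace it by this fixed one if its initial state is deleted. The three properties above are preserved. ∎

## 6 Illustrative Example

### 6.1 Physical Plant

The example of [12] has
$$A=\begin{bmatrix}1/2&0\\0&1/4\end{bmatrix},\qquad B=\begin{bmatrix}3.6056\\3.9051\end{bmatrix},\qquad C=\begin{bmatrix}2.7042&2.2535\end{bmatrix}.$$
Here $\rho=1/2$ and $H=4$, so Theorem 2 applies when the disturbance is additive.

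In [12], the only disturbances are data dropouts. The input or the measured output may be replaced by $0$, without notice to the controller, and neither channel drops twice in succession. We now use this model, with zero initial state and the rounding rule of Definition 1.

A desired behavior reads the dropouts in place of $w$. As the framework of [12] allows, it has its own finite alphabet $\hat U_C$ of controller symbols, with a map $\hat U_C\to U$. The controller chooses a symbol, and the plant receives its level. Several symbols may share a level.

### 6.2 Output Feedback Control

**Theorem 4.** For this plant with data dropouts, there are a set $U$ of at most ten rational levels and a finite alphabet $\hat U_C\to U$ for which statements 1–3 of Theorem 2 hold.

*Proof.* Use the coordinates $z_i=C_ix_i$, so that $Cx=z_1+z_2$. Put $f_1=(1,0)^T$ and $f_2=(0,-1)^T$.

We use a variant of Definition 4 in which the environment has one move. The digits are $0$, $f_1$, $f_2$ and $f_1+f_2$. A register is evaluated by starting from $z=0$ and applying $z\leftarrow A^{15}z+v$ for each digit $v$. Its bit is $1$ if and only if $z_1+z_2\ge0$. The two reference registers constantly receive $f_2$ and $0$, respectively.

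A single register serves as a timer. Set it in round $s$ by clearing it and adding $f_1$. Start it in round $t\ge s$ by adding $f_2$. In round $k\ge t$, we have
$$z_1+z_2=2^{-15(k-s)}-4^{-15(k-t)},$$
which is nonnegative exactly when $k\ge t+(t-s)$. Ringing in the following round gives $F(j)=j+1$. The proof of Lemma 5 therefore applies with $g=1$.

It remains to reproduce Lemma 1. Each round takes $15$ plant steps, numbered $0,\dots,14$, and the desired behavior prescribes the level at each step.

For $j=0,4,8$, the vectors $A^{14-j}B$ and $A^{12-j}B$ are linearly independent. Hence rational inputs at steps $j$ and $j+2$ can add any rational vector to the state at the end of the round. Choose these three pairs of inputs to add $-\epsilon f_1$, $-\epsilon f_2$ and $\epsilon(f_1+f_2)$, respectively.

At steps $12,13,14$, apply the levels $-4/h_0$, $3/h_0$ and $-1/(2h_0)$. These cancel, because $A^2-\frac34A+\frac18I=0$. Apply $0$ at all other steps. This uses at most ten levels, and a round without dropouts adds nothing to the state.

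The dropouts play the roles of the terms in (2).

- Dropping the inputs at steps $0$ and $2$ adds $\epsilon f_1$. Dropping those at steps $4$ and $6$ adds $\epsilon f_2$. These choices give the hidden digit.
- Dropping the input at step $14$ raises $Cx$ by $1/2$. This is the audit.

Up to the first audit, no two of these dropouts are consecutive. Every other pattern, including any output dropout, leads to *free*.

For $\epsilon=0$ and without an audit, $Cx$ equals $-4$ after step $12$, equals $3-4h_1/h_0=1.47\ldots$ after step $13$, and equals $0$ after every other step. None of these values is a threshold of the sensor. By stability, the remaining inputs change $Cx$ by $O(\epsilon)$, uniformly in time and in the hidden digits.

For small rational $\epsilon>0$, the outputs are therefore independent of the hidden digits until the end of an audited round. At that moment, the output is the bit of the word of hidden digits. This replaces (3).

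Let the symbol at step $0$ of each round carry the triple $(a,\sigma,\tau)$. Matching now means equality with the padded content of a register. The rest of the proof of Lemma 1, and Section 5.4, apply unchanged. ∎

## 7 Conclusion

We classified the stable rational SISO plants, with zero initial state and a noiseless rounding sensor, for which symbolic output feedback design is decidable over all finite rational alphabets. They are the plants whose nonzero poles are simple roots of one equation $z^m=1/N$. For these plants, one finite abstraction serves every desired behavior. For all other plants and suitable alphabets, no computable choice of abstractions is complete, even among behaviors that state feedback can enforce.

Our reductions choose the alphabets and use the exact thresholds of the sensor. They do not cover noisy sensors, and they do not settle the problem for a prescribed small alphabet, such as the two input levels used in [12].

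## References

[1] R. Alur et al. The algorithmic analysis of hybrid systems. *Theoretical Computer Science* 138, 1995.

[2] U. Boker and T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science* 10(1), 2014.

[3] U. Boker, T. A. Henzinger and J. Otop. The target discounted-sum problem. *LICS*, 2015.

[4] P. Bouyer, D. D'Souza, P. Madhusudan and A. Petit. Timed control with partial observability. *CAV*, 2003.

[5] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.

[6] N. Dubbini, M. Monge and A. Bicchi. Left invertibility of I/O quantized linear systems in dimension 1: a number theoretic approach. arXiv:0911.0768.

[7] D. Fan and D. C. Tarraf. Finite uniform bisimulations for linear systems with finite input alphabets. arXiv:1510.04209.

[8] D. Fan and D. C. Tarraf. Output observability of systems over finite alphabets with linear internal dynamics. arXiv:1607.03193.

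[9] M. Khaled, K. Zhang and M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848.

[10] R. Majumdar, N. Ozay and A.-K. Schmuck. On abstraction-based controller design with output feedback. *HSCC*, 2020. arXiv:2002.02687.

[11] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] M. Mizoguchi and T. Ushio. Output feedback controller design with symbolic observers for cyber-physical systems. *V2CPS*, 2016. arXiv:1612.04974.

[13] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29, 1984.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[15] M. Rungger and P. Tabuada. A notion of robustness for cyber-physical systems. *IEEE Transactions on Automatic Control* 61, 2016.

[16] P. Tabuada. *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.
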